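\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{hyp}{H}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}

\begin{frontmatter}
\title{The likelihood of ANOVA kernels and its relation to sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Given exact values of a Gaussian process at $n$ independent uniform points of $[0,1]^d$, we find the asymptotic form of the likelihood for ANOVA kernels with interactions, built from zero mean Mat\'ern kernels of any regularity $\nu$. The log-likelihood ratio between the true weights and any others is equivalent to $\nu n$ times the R\'enyi divergence of order $2\nu+1$ between explicit reweightings of their sensitivity indices. Maximum likelihood in any compact submodel, correct or not, is therefore a R\'enyi projection. For the product kernel $K^*_{ANOVA}$, the limits of the fitted weights depend only on the interactions of orders $d-1$ and $d$. A second limit theorem treats the ranges and answers a question of Durrande, Ginsbourger, Roustant and Carraro. When the data come from a tensor product Mat\'ern kernel, $K^*_{ANOVA}$ overestimates every range, by an amount determined by a one-dimensional problem. This bias disappears if the univariate kernels are centered instead of conditioned.
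\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a function $f$ on $D=[0,1]^d$ that is known only through $n$ evaluations. Durrande, Ginsbourger, Roustant and Carraro~\cite{DGRC} constructed kernels, denoted $K^*_{ANOVA}$, for which the sensitivity indices of the best predictor of $f$ are explicit. They left open the estimation of the kernel parameters, and asked how the optimal parameters of a usual kernel $K$ are related to those of the associated $K^*_{ANOVA}$. A broader question lies behind this one. Parameters fitted by maximum likelihood have long been read as measures of the importance of the inputs~\cite{Welch}, although experiments show that this can mislead~\cite{Paananen}. What do they measure? We answer both questions for Gaussian $f$ and random designs, after recalling the kernels and what is known about their likelihood.

\subsection{ANOVA kernels and sensitivity indices}

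All integrals are taken for the uniform measure. We write $f=\sum_I f_I$ for the ANOVA representation, indexed by $I\subset[d]=\{1,\dots,d\}$, and $S_I=\mathrm{var}(f_I)/\mathrm{var}(f)$ for the sensitivity indices. Fix $\nu>0$ and put $\alpha=2\nu+1$. The Mat\'ern kernel with range $1/\beta$ is normalized as
\begin{equation}
g_\beta(x,y)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega(x-y)}(\beta^2+\omega^2)^{-\alpha/2}\dd\omega ,\qquad x,y\in[0,1].
\end{equation}
For a kernel $k$ on $[0,1]$, let $R(x)=\int k(x,y)\dd y$. It is shown in~\cite{DGRC} that
\begin{equation}
k_0(x,y)=k(x,y)-R(x)R(y)\Big/\!\int R
\label{eq:k0}
\end{equation}
reproduces the zero mean functions of the reproducing kernel Hilbert space (RKHS) of $k$. Let $k_0^1,\dots,k_0^d$ be obtained in this way from Mat\'ern kernels of regularity $\nu$. Given a family $\mathcal S$ of subsets of $[d]$ that contains $\emptyset$, and positive weights $\theta_I$, set
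\begin{equation}
K_\theta=\sum_{I\in\mathcal S}\theta_IK_I,\qquad K_I(x,y)=\prod_{i\in I}k_0^i(x_i,y_i).
\label{eq:Ktheta}
\end{equation}
We assume that the largest order $p=\max_{I\in\mathcal S}|I|$ is at least $2$. The kernel $K^*_{ANOVA}=\prod_i(1+\gamma_ik_0^i)$ has $\theta_I=\prod_{i\in I}\gamma_i$. Other usual choices are free weights~\cite{Gu} and one weight per order~\cite{Lu}.

If $f$ is a centered Gaussian process with covariance $K_\theta$, the $f_I$ are independent with covariances $\theta_IK_I$. The weights thus prescribe the mean variances
\[
V_I=\E\,\mathrm{var}(f_I)=\theta_I\tau_I,\qquad \tau_I=\int_DK_I(x,x)\dd x\qquad(I\ne\emptyset).
\]
Once normalized to sum to one, these are the sensitivity indices of the kernel.

\subsection{Likelihood on a fixed domain}

The points $\mathcal X_1,\mathcal X_2,\dots$ are independent, uniform on $D$ and independent of $f$. We observe $\mathbf F=(f(\mathcal X_i))_{i\le n}$, and an upright letter such as $\mathrm K$ denotes a Gram matrix. After maximization over a scale factor, the log-likelihood of a kernel $K$ is, up to a constant,
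\begin{equation}
L_n(K)=-\frac n2\log(\mathbf F^t\mathrm K^{-1}\mathbf F)-\frac12\log\det\mathrm K .
\end{equation}

In one dimension the range of a Mat\'ern kernel cannot be estimated consistently~\cite{Zhang}. Tensor products behave differently. This was shown on grids, where $\mathrm K$ is a Kronecker product, by Ying~\cite{Ying} and van der Vaart~\cite{vdV} for $\nu=1/2$, and by Loh~\cite{Loh} for $\nu=3/2$ and $d\ge3$. A survey is given in~\cite{BachocSurvey}. Recent work covers the Gaussian kernel with noise~\cite{Qaqish} and efficient estimation under infill asymptotics~\cite{Unified}. For a wrong model on a growing domain, maximum likelihood asymptotically minimizes the Kullback--Leibler divergence~\cite{Bachoc}. The questions above require the value of this divergence on a fixed domain, for scattered points and for kernels that are not stationary and need not be products. To our knowledge it has not been computed.

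\subsection{A R\'enyi divergence between sensitivity indices}

Throughout, $\ell=\log n$. To each $\theta$ we attach the probability vector $w(\theta)$ on $\mathcal S\setminus\{\emptyset\}$ defined by
\begin{equation}
w_I(\theta)=\frac{W_I(\theta)}{\sum_JW_J(\theta)},\qquad
W_I(\theta)=\frac{(\ell/\pi)^{|I|}}{(|I|-1)!}\,\theta_I^{1/\alpha},\qquad \theta_I=V_I/\tau_I .
\label{eq:w}
\end{equation}
The R\'enyi divergence of order $\alpha$ is $R_\alpha(w\|w')=(\alpha-1)^{-1}\log\sum_Iw_I^\alpha(w_I')^{1-\alpha}$. The main result, Theorem~\ref{th1}, gives a precise and uniform meaning to
\[
L_n(K_{\theta^0})-L_n(K_\theta)\ \approx\ \nu n\,R_\alpha\big(w(\theta^0)\,\|\,w(\theta)\big),
\]
where $\theta^0$ is the true parameter. Theorem~\ref{th2} is its counterpart for the parameters of the univariate kernels.

Both rest on a count of the degrees of freedom that the interpolator spends on each part of the RKHS (Proposition~\ref{p5}). Such formulas are familiar as approximations~\cite{Sollich}, and they are theorems under concentration assumptions on the eigenfunctions~\cite{Cheng,Misiakiewicz}. Here no such assumption is made, and we need the count for parts that receive a vanishing fraction of the total. We borrow the leave-one-out identity and its contraction argument from random matrix theory~\cite{Silverstein}, as well as the stepwise decrease of a regularization parameter~\cite{Knowles}. The small parameter comes from an inequality of Nikol'skii type for mixed smoothness~\cite{DTU}.

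\section{Kernels of Mat\'ern type}

Let $K$ be a continuous kernel with RKHS $\Hs$, and let $\varphi_x=K(x,\cdot)$. Its integral operator $T=T_K$ has positive eigenvalues $\lambda_j$, in decreasing order, and $L^2$-orthonormal eigenfunctions $e_j$. On $\Hs$ we have $T=\int\varphi_x\otimes\varphi_x\dd x$, where $(a\otimes b)h=\langle b,h\rangle_\Hs\,a$, so that $\langle h,Th\rangle_\Hs=\|h\|_2^2$. For $t>0$ put
\begin{equation}
\rho_t(x)=\sum_j\frac{\lambda_je_j(x)^2}{\lambda_j+t}=\sup_{h\in\Hs\setminus\{0\}}\frac{h(x)^2}{\|h\|_2^2+t\|h\|_\Hs^2},\qquad \Nd(t)=\int\rho_t .
\label{eq:rho}
\end{equation}
We write $K\preceq K'$ if $K'-K$ is positive semi-definite. The relation $K\preceq CK'$ holds for some $C$ if and only if the RKHS of $K$ is included in that of $K'$~\cite{Aronszajn}. Constants $C$ may change from line to line and never depend on $n$, $t$ or $x$.

\subsection{One-dimensional kernels}

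The RKHS of $g=g_1$ is the Sobolev space $H^{\alpha/2}(0,1)$. Let $b$ be the kernel defined like $g$ with $\alpha+2$ in place of $\alpha$. Let $\mathcal B$ be the Banach space of symmetric kernels $\Delta$ such that $-Cb\preceq\Delta\preceq Cb$, normed by the best $C$.

\begin{hyp}\label{H1}
The RKHS of $k$ is $H^{\alpha/2}(0,1)$, and $k-g\in\mathcal B$.
\end{hyp}

The kernels satisfying H\ref{H1} form a convex set.

\paragraph{Example 1}
A comparison of spectral densities shows that $g_\beta$ satisfies H\ref{H1} and that $\beta\mapsto g_\beta-g$ is smooth with values in $\mathcal B$. The associated function $R_\beta$ is the restriction of a function whose Fourier transform is $O((1+|\omega|)^{-\alpha-1})$, so it is a smooth function of $\beta$ with values in $H^{\alpha/2+1}$. Let $g_{\beta,0}$ be given by Eq.~\ref{eq:k0}, and let
\begin{equation}
g_{\beta,c}(x,y)=g_\beta(x,y)-R_\beta(x)-R_\beta(y)+\textstyle\int R_\beta
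\label{eq:kc}
\end{equation}
be the centered kernel, studied in~\cite{KANOVA}. The first is the covariance of the process conditioned on its integral, and the second that of the process minus its integral. Both have as RKHS the zero mean functions of $H^{\alpha/2}$. Hence, for $a>0$, the kernels $a+g_{\beta,0}$ and $a+g_{\beta,c}$ satisfy H\ref{H1}, with the same smooth dependence on $(a,\beta)$.

\begin{propo}\label{p1}
Under H\ref{H1}:
\begin{enumerate}
\item[(a)] $\rho_t(x)\le Ct^{-1/\alpha}$, and $\|h\|_q^2\le C_q\sum_j\lambda_j^{-(1-2/q)/\alpha}\langle h,e_j\rangle_{L^2}^2$ for $2\le q<\infty$.
\item[(b)] With $\delta=1/(2\alpha+2)$, we have $b\preceq C\sum_j\lambda_j^{1+\delta}e_j(x)e_j(y)$.
\item[(c)] As $t\to0$, $t^{1/\alpha}\rho_t\to1/(\alpha\sin(\pi/\alpha))$ in $L^1(0,1)$. Moreover $\lambda_j\sim(\pi j)^{-\alpha}$.
\end{enumerate}
\end{propo}
\begin{proof}
(a) The first bound follows from Eq.~\ref{eq:rho} and $\|h\|_\infty\le C\|h\|_2^{1-1/\alpha}\|h\|_\Hs^{1/\alpha}$. The second is the embedding $H^{1/2-1/q}\subset L^q$, since $H^{1/2-1/q}$ is the interpolation space of index $(1-2/q)/\alpha$ between $L^2$ and $\Hs$.

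(b) We use a variational argument in the manner of~\cite{Savare}. The dual of $H^{\alpha/2}(0,1)$ consists of the distributions $\mu$ supported in $[0,1]$ for which
\[
|\mu|^2=\langle\mu,T_g\mu\rangle=\frac1{2\pi}\int|\hat\mu(\omega)|^2(1+\omega^2)^{-\alpha/2}\dd\omega<\infty ,
\]
and $T_k$ extends to an isomorphism from this dual onto $\Hs$. Let $h$ have norm one in $H^{\alpha/2+1}$, and let $\mu=T_k^{-1}h$. Then $|\mu|\le C$. Since $k-g\in\mathcal B$, the function $h_0=T_g\mu=h-T_{k-g}\mu$ has norm at most $C$ in $H^{\alpha/2+1}$.

Let $\chi$ be a smooth probability density supported in $(0,1)$. For $0<s\le1/2$, define $(A_s\psi)(x)=\int\psi((1-s)x+sy)\chi(y)\dd y$ and $\mu_s=A_s^*\mu$. Then $\mu_s$ is supported in $[0,1]$ and has Fourier transform $\hat\mu((1-s)\omega)\hat\chi(s\omega)$. Therefore
\[
|\mu_s|^2\le|\mu|^2/(1-s),\qquad \|\mu_s\|_2^2\le Cs^{-\alpha}.
\]
Differentiation in $s$ gives $\|A_sh_0-h_0\|_{H^{\alpha/2}}\le Cs$. Thus
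\[
|\mu_s-\mu|^2=|\mu_s|^2-|\mu|^2-2\langle\mu,A_sh_0-h_0\rangle\le Cs .
\]
For $t\le1$, take $s=t^{2\delta}/2$. With $h_j=\langle h,e_j\rangle_{L^2}$, the choice $\psi=\mu_s$ yields
\[
\sum_j\frac{t\,h_j^2}{\lambda_j(\lambda_j+t)}=\min_{\psi\in L^2}\big(\|h-T_k\psi\|_\Hs^2+t\|\psi\|_2^2\big)\le Ct^{2\delta}.
\]
For $t\ge1$ the left side is at most $C$. Integrating against $t^{-1-\delta}\dd t$ gives $\sum_jh_j^2\lambda_j^{-1-\delta}\le C$, which is the required inclusion of RKHS.

(c) Suppose first that $k=g$. Restriction from $\mathbb R$ to $[0,1]$ decreases both norms in Eq.~\ref{eq:rho}, so that for every $x$
\[
\rho_t(x)\ge\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm d\omega}{1+t(1+\omega^2)^{\alpha/2}}\sim\frac{t^{-1/\alpha}}{\alpha\sin(\pi/\alpha)} .
\]
By Widom's theorem~\cite{Widom}, the eigenvalues of $T_g$ are equivalent to $(\pi j)^{-\alpha}$. Hence $\int\rho_t$ has the same equivalent as this lower bound, which proves the convergence in $L^1$.

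For general $k$, the $L^1$ distance between the functions $\rho_t$ of $k$ and $g$ is at most the trace norm, on $L^2$, of
\[
T_k(T_k+t)^{-1}-T_g(T_g+t)^{-1}=t(T_k+t)^{-1}T_{k-g}(T_g+t)^{-1}.
\]
As $T_g\le CT_k$, this is at most $C$ times the trace norm of $(T_g+t)^{-1/2}T_{k-g}(T_g+t)^{-1/2}$. By (b) applied to $g$, it is at most $C\tr[T_g^{1+\delta}(T_g+t)^{-1}]=o(t^{-1/\alpha})$. The equivalent of $\lambda_j$ follows from that of $\Nd(t)$ by Karamata's theorem for Stieltjes transforms~\cite[Theorem 1.7.4]{BGT}.
\end{proof}

The eigenpairs of $k_0^i$ are those of $1+k_0^i$ with the constant function removed. So (a), for zero mean $h$, and (c) also hold for $k_0^i$.

\subsection{Multi-dimensional kernels}

Consider a tensor product of $m$ kernels whose eigenvalues are each equivalent to $(\pi j)^{-\alpha}$. It is classical~\cite{KNN} that the number of its eigenvalues above $t$ satisfies
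\begin{equation}
N_m(t)\sim\frac{t^{-1/\alpha}\,(\alpha^{-1}\log(1/t))^{m-1}}{\pi^m\,(m-1)!}\qquad(t\to0).
\label{eq:count}
\end{equation}
The ratio $N_m(t/z)/N_m(t)$ tends to $z^{1/\alpha}$ and is at most $Cz^{1/\alpha}(1+\log_+z)^{m-1}$. Hence, for continuous $\psi$ with $|\psi(z)|\le C\min(z^{\delta-1/\alpha},z^{-1})$,
\begin{equation}
\frac1{N_m(t)}\sum_j\psi(t/\lambda_j)\longrightarrow\frac1\alpha\int_0^\infty\psi(z)z^{1/\alpha-1}\dd z .
\label{eq:sum}
\end{equation}
In particular, for such a product, $\Nd(t)\sim N_m(t)\,(\pi/\alpha)/\sin(\pi/\alpha)$.

\begin{propo}\label{p2}
Let $K$ be either a kernel $K_\theta$ as in Eq.~\ref{eq:Ktheta}, or a tensor product of $p=d\ge2$ kernels satisfying H\ref{H1}. Then:
\begin{enumerate}
\item[(i)] $\Nd(t)\sim C t^{-1/\alpha}\log^{p-1}(1/t)$ as $t\to0$, and $\rho_t(x)\le C\Nd(t)$ for all $t$ and $x$.
\item[(ii)] $\rho_t/\Nd(t)\to1$ in $L^1(D)$ as $t\to0$.
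\item[(iii)] $\|h\|_q^2\le C_qt^{-(1-2/q)/\alpha}(\|h\|_2^2+t\|h\|_\Hs^2)$ for $h\in\Hs$, $t>0$ and $2\le q<\infty$.
\item[(iv)] $K_{per}\preceq CK$, where $K_{per}(x,y)=\prod_{i\in I}\sum_{j\ne0}|2\pi j|^{-\alpha}\cos(2\pi j(x_i-y_i))$ for some $I$ of size $p$.
\end{enumerate}
\end{propo}
\begin{proof}
The RKHS of the $K_I$ are mutually orthogonal in $L^2$. They are therefore orthogonal summands of the RKHS of $K_\theta$, and the eigenpairs of $K_\theta$ are those of the $\theta_IK_I$. So it suffices to treat a product of $m$ factors.

(i) In each factor, group the eigenvalues according to the integer $a\ge0$ for which $2^{-\alpha(a+1)}<\lambda_j/\lambda_1\le2^{-\alpha a}$. By Proposition~\ref{p1}(a), the sum of the $e_j(x)^2$ over group $a$ is at most $C2^a$. With $|a|=a_1+\dots+a_m$ and $t\le1/2$, we get
\begin{equation}
\rho_t(x)\le C\sum_{a\in\mathbb N^m}2^{|a|}\min(1,2^{-\alpha|a|}/t)\le Ct^{-1/\alpha}\log^{m-1}(1/t).
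\label{eq:dyadic}
\end{equation}
For $t\ge1/2$, use $\rho_t(x)\le K(x,x)/t$.

(ii) For $m=1$ this is Proposition~\ref{p1}(c). For $m\ge2$, write $\rho_t(x)=\sum_je_j(x_{-i})^2\rho^i_{t/\lambda_j}(x_i)$, where $\rho^i$ belongs to factor $i$ and $(\lambda_j,e_j)$ to the product of the others. Let $E_i$ denote integration over $x_i$. For every $\varepsilon>0$, Proposition~\ref{p1}(c) gives $\|\rho^i_t-E_i\rho_t^i\|_1\le\varepsilon\int\rho_t^i+C_\varepsilon/(1+t)$ for all $t$. Summing over $j$,
\[
\|\rho_t-E_i\rho_t\|_1\le\varepsilon\Nd(t)+O(N_{m-1}(t)).
\]
So the left side is $o(\Nd(t))$, and we integrate the variables one after another.

(iii) The second inequality of Proposition~\ref{p1}(a) passes to tensor products by Minkowski's integral inequality, because $q\ge2$. It remains to use $\lambda^{-s}\le t^{-s}(1+t/\lambda)$ for $0\le s\le1$.

(iv) The RKHS of each factor contains the zero mean periodic functions of $H^{\alpha/2}$.
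\end{proof}

By (iv), the Gram matrices of these kernels are almost surely invertible.

\section{Degrees of freedom of the best predictor}

In this section $K$ is as in Proposition~\ref{p2}, and scalar products and operators are those of $\Hs$. Define $\kappa=\kappa_n$ and $v=v_n$ by
\[
\Nd(\kappa)=n,\qquad v=(n+1)\kappa .
\]
Then $\log(1/\kappa)\sim\alpha\ell$ and $\kappa^{-1/\alpha}\sim Cn\ell^{1-p}$. Since $p\ge2$, we have $\kappa^{-1/\alpha}\le Cn/\ell$. This factor $1/\ell$ is the small parameter of the proofs.

We introduce a regularization parameter $\eta>0$, which will be removed at the end. For the first $m$ design points, set
\[
Q=Q_m=\Big(\mathrm I+\frac1\eta\sum_{i\le m}\varphi_{\mathcal X_i}\otimes\varphi_{\mathcal X_i}\Big)^{-1},\qquad c_x=Q\varphi_x,\qquad c(x,y)=c_x(y),
\]
and $\sigma^2(x)=c(x,x)$, $u(x)=\sigma^2(x)+\eta$. Thus $c$ is the conditional covariance given observations with noise variance $\eta$. Adding a point $y$ replaces $Q$ by $Q-c_y\otimes c_y/u(y)$. Also $\|c_x\|_\Hs^2\le\sigma^2(x)$. For a random function $Z$ on $D$ we write $\|Z\|_{(r)}=(\E\int_D|Z|^r)^{1/r}$.

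\subsection{Moments of the conditional covariance}

\begin{propo}\label{p3}
Let $M(x)=(\sigma^2(x)+\|c_x\|_2^2/\kappa)/v$. For every integer $r\ge1$, uniformly in $m\in\{n-1,n\}$ and $0<\eta\le v$, we have $\|M\|_{(r)}\le C_r$ and
\begin{equation}
n\int_D\big(c(x,y)/v\big)^{2r}\dd y\le C_r\,\ell^{1-r}M(x)^r .
\label{eq:row}
\end{equation}
\end{propo}
\begin{proof}
Eq.~\ref{eq:row} is Proposition~\ref{p2}(iii) with $h=c_x$, $t=\kappa$ and $q=2r$.

Let $\Gamma=Q^{1/2}TQ^{1/2}$. We first prove
\begin{equation}
\E\tr\Gamma^r\le C_r\,n\kappa^r .
\label{eq:schatten}
\end{equation}
Put $\hat T=m^{-1}\sum_i\varphi_{\mathcal X_i}\otimes\varphi_{\mathcal X_i}$ and, for $t\ge\kappa$, $Y=(T+t)^{-1/2}(T-\hat T)(T+t)^{-1/2}$. Since $Q^{-1}\ge\mathrm I+\hat T/(2t)$,
\[
\langle h,Th\rangle>4t\langle h,Q^{-1}h\rangle\quad\Longrightarrow\quad\langle h,(T-\hat T)h\rangle>\tfrac12\langle h,(T+t)h\rangle .
\]
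So $\Gamma$ has no more eigenvalues above $4t$ than $Y$ has above $1/2$.

For independent centered self-adjoint $Y_i$ and integer $s\ge1$, the noncommutative Rosenthal inequality~\cite{JungeXu} states, with a constant independent of the dimension, that
\[
\E\tr\Big(\sum_iY_i\Big)^{2s}\le C_s\Big[\tr\Big(\sum_i\E Y_i^2\Big)^s+\sum_i\E\tr Y_i^{2s}\Big].
\]
Here $Y_i=(\E\,\xi_i\otimes\xi_i-\xi_i\otimes\xi_i)/m$ with $\xi_i=(T+t)^{-1/2}\varphi_{\mathcal X_i}$. We have $\|\xi_i\|^2=\rho_t(\mathcal X_i)\le C\Nd(t)$, and hence $\sum_i\E Y_i^2\le C(\Nd(t)/n)\,T(T+t)^{-1}$. Proposition~\ref{p2}(i) also gives $\Nd(t)\le Cn(\kappa/t)^{1/\alpha}$. The expected number of eigenvalues of $\Gamma$ above $4t$ is therefore at most $C_sn(\kappa/t)^{s/\alpha}$.

We take $s>\alpha r$ and integrate against $t^{r-1}\dd t$ over $t\ge\kappa$. The remaining part of $\tr\Gamma^r$ is at most $\sum_j\min(\lambda_j,4\kappa)^r\le C_r\kappa^r\Nd(\kappa)$, because $Q\le\mathrm I$. This proves Eq.~\ref{eq:schatten}.

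Now let $z=Q^{1/2}\varphi_x$ and $G=\mathrm I+\Gamma/\kappa$, so that $vM(x)=\langle z,Gz\rangle$. Eq.~\ref{eq:rho} with $h=c_x$ and $t=\kappa$ gives $\|z\|^2=\sigma^2(x)\le CvM(x)^{1/2}$. By Jensen's inequality, $\langle z,Gz\rangle^r\le\|z\|^{2r-2}\langle z,G^rz\rangle$. Hence
\[
M(x)^{(r+1)/2}\le C_r\langle z,G^rz\rangle/v .
\]
The integral of the right side over $x$ is $C_r\tr(\Gamma G^r)/v$, whose expectation is bounded by Eq.~\ref{eq:schatten}.
\end{proof}

\subsection{The conditional variance}

Take $m=n$, and let $Q_*=\E Q$ and $J=\E(Q_n-Q_{n+1})=\E\int c_y\otimes c_y/u(y)\dd y$. The operator $J$ is positive, with trace at most one. We have
\[
\mathrm I-Q_{n+1}=\eta^{-1}\sum_{i\le n+1}(Q_{n+1}\varphi_{\mathcal X_i})\otimes\varphi_{\mathcal X_i},
\]
and $Q_{n+1}\varphi_y=\eta\,c_y/u(y)$ for $y=\mathcal X_{n+1}$. Exchangeability gives the leave-one-out identity
\begin{equation}
\mathrm I-Q_*=(n+1)\,\E\int_D\frac{c_y\otimes\varphi_y}{u(y)}\dd y-J .
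\label{eq:loo}
\end{equation}

\begin{propo}\label{p4}
For $m=n$ and every $r$, $\|u/v-1\|_{(r)}+\|v/u-1\|_{(r)}\to0$, uniformly in $v\ell^{-p-1}\le\eta\le v/\ell$.
\end{propo}
\begin{proof}
\emph{Step 1: there is $c_0>0$ such that $\E\sigma^2(x)\ge c_0v$ for all $x$ and $\eta$.}
The conditional variance is a minimum of mean squared errors, so it increases with the kernel and with $\eta$. By Proposition~\ref{p2}(iv), it suffices to consider $K_{per}$ without noise. For this kernel the expected conditional variance does not depend on $x$, by translation invariance on the torus. Its integral is at least the sum of the eigenvalues beyond the $n$ largest, since conditioning lowers the covariance by an operator of rank at most $n$. By Eq.~\ref{eq:count}, this sum is at least a constant times $n\kappa$.

\emph{Step 2: concentration.}
Primes refer to the first $n-1$ points. Let $\eta\le v$, and suppose that, for some $\Lambda\ge1$, the function $U=v/(\Lambda u')$ satisfies $\|U\|_{(r)}\le C_r$ for all $r$. We claim that
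\begin{equation}
\|\sigma^2-\E\sigma^2\|_{(r)}\le C_r\Lambda v\ell^{-1/2}\qquad\text{for all }r.
\label{eq:conc}
\end{equation}
The Burkholder--Rosenthal inequality~\cite{Burkholder} bounds the moment of order $2r$ of a martingale with increments $D_i$ by
\[
C_r\Big[\E\Big(\sum_i\E_{i-1}D_i^2\Big)^r+\sum_i\E D_i^{2r}\Big].
\]
Apply it to the Doob martingale of $\sigma^2(x)$. Then $D_i=(\E_{i-1}-\E_i)\Delta_i$, where $\Delta_i$ is the increase of $\sigma^2(x)$ when point $i$ is removed. The variable $\Delta_i$ is distributed as $c'(x,y)^2/u'(y)$ with $y$ uniform. The inequalities of Jensen and Minkowski give
\[
\frac{\E|\sigma^2(x)-\E\sigma^2(x)|^{2r}}{C_r(\Lambda v)^{2r}}\le\E\Big(n\!\int U(y)^2\frac{c'(x,y)^4}{v^4}\dd y\Big)^r+n\,\E\!\int U(y)^{2r}\frac{c'(x,y)^{4r}}{v^{4r}}\dd y .
\]
We integrate over $x$. By symmetry of $c'$ and Proposition~\ref{p3}, the last term contributes $O(\ell^{1-2r})$. For the other, put $\omega=\ell n(c'/v)^4$. This kernel is symmetric and $\int\omega(x,y)\dd y\le CM'(x)^2$. Hence
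\begin{align*}
\Big(\int U(y)^2\omega\dd y\Big)^r&\le CM'(x)^{2r-2}\int U(y)^{2r}\omega\dd y\\
&\le C\int\big(M'(x)^{4r-4}+U(y)^{4r}\big)\,\omega\dd y .
\end{align*}
The integral over $x$ is at most $C\int(M'^{\,4r-2}+U^{4r}M'^{\,2})$, which has bounded expectation. This proves Eq.~\ref{eq:conc}.

\emph{Step 3: $\|v/u\|_{(r)}\le C_r$ for all $r$.}
This is trivial for $\eta=v$. Suppose that it holds for some value $\eta_0$, and let $\eta_0\ell^{-1/4}\le\eta\le\eta_0$ with $\eta\ge v\ell^{-p-1}$. Passing from $\eta_0$ to $\eta$ divides $Q$, and hence $u$, by at most $\ell^{1/4}$. Since $u'\ge u$, Step 2 applies with $\Lambda=\ell^{1/4}$. By Step 1, the event $u(x)<c_0v/2$ then has probability $O(\ell^{-s})$ for every $s$, jointly in the design and in $x$. As $v/u\le\ell^{p+1}$ always, the claim holds for $\eta$. The whole range is covered in $4(p+1)$ steps.

Eq.~\ref{eq:conc} now holds with $\Lambda=1$. It remains to prove that $\bar u/v\to1$ in measure, where $\bar u(x)=\E u(x)$, because all moments of $u/v$ and $v/u$ are bounded.

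\emph{Step 4: the value of $\bar u$.}
Let $\bar Q=\kappa(T+\kappa)^{-1}$, and let $c_*$ and $\bar c$ be the kernels $\langle\varphi_x,Q_*\varphi_y\rangle$ and $\langle\varphi_x,\bar Q\varphi_y\rangle$. Let $a$ be either of them and $a_x=a(x,\cdot)$. The function $M_a(x)=(\|a_x\|_\Hs^2+\|a_x\|_2^2/\kappa)/v$ has bounded moments: it is at most $\E M(x)$ in the first case, and equals $\kappa\rho_\kappa(x)/v$ in the second. We apply Eq.~\ref{eq:loo} to $a_x$ and evaluate at $x$:
\begin{equation}
a(x,x)-\langle\varphi_x,Q_*a_x\rangle=(n+1)\int\frac{c_*(x,y)a(x,y)}{\bar u(y)}\dd y+o(v).
\label{eq:test}
\end{equation}
Here and below, remainders are measured in $L^1(\mathrm dx)$. Indeed, by the Cauchy--Schwarz inequality in $x$, replacing $u$ by $\bar u$ costs at most $v^2\,\E\int|1/u-1/\bar u|(MM_a)^{1/2}=O(v\ell^{-1/2})$. Since $|\langle c_y,a_x\rangle|\le(u(y)vM_a(x))^{1/2}$, the term in $J$ is $O((\kappa v)^{1/2})$.

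For $a=c_*$, the scalar product in Eq.~\ref{eq:test} is nonnegative, so
\begin{equation}
(n+1)\int\frac{c_*(x,y)^2}{\bar u(y)}\dd y\le\bar u(x)+o(v).
\label{eq:ward}
\end{equation}
For $a=\bar c$, we use $\bar Q=\mathrm I-T\bar Q/\kappa$, together with $\eta=o(v)$ and $\bar c(x,x)=\kappa\rho_\kappa(x)=v+o(v)$, which is Proposition~\ref{p2}(ii). This gives
\[
v-\bar u(x)=(n+1)\int c_*(x,y)\bar c(x,y)\Big(\frac1{\bar u(y)}-\frac1v\Big)\dd y+o(v).
\]
Put $h=(v-\bar u)/\sqrt{\bar uv}$, which has bounded moments, and
\[
H(x)^2=\frac{n+1}{v^2}\int\bar c(x,y)^2h(y)^2\dd y .
\]
The Cauchy--Schwarz inequality and Eq.~\ref{eq:ward} give $|h|\le(1+\epsilon_1)H+\epsilon_2$, where $\epsilon_1$ and $\epsilon_2$ tend to zero in measure. On the other hand, $\lambda^2/(\lambda+\kappa)^2\le\lambda/(\lambda+2\kappa)$ implies $\int\bar c(x,y)^2\dd x\le\kappa^2\rho_{2\kappa}(y)$. By Proposition~\ref{p2}(i) and (ii),
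\[
\int H^2\le\int h^2\rho_{2\kappa}/n=2^{-1/\alpha}\int h^2+o(1).
\]
As $h^2$ is uniformly integrable, $\int h^2\le2^{-1/\alpha}\int h^2+o(1)$. Hence $\int h^2\to0$.
\end{proof}

\subsection{Traces}

Let $P$ be the orthogonal projection onto the span of $\varphi_{\mathcal X_1},\dots,\varphi_{\mathcal X_n}$. It maps a function of $\Hs$ to its optimal interpolator. If $G(x,y)=\langle\varphi_x,A\varphi_y\rangle$ for a bounded operator $A$, then
\begin{equation}
\tr(\mathrm K^{-1}\mathrm G)=\tr(AP).
\label{eq:trace}
\end{equation}

\begin{propo}\label{p5}
Let $\bar Q_t=t(T+t)^{-1}$ and $1\le k\le p$. Let $B\ge0$ be a bounded operator such that, for all $x$ and all small $t$,
\begin{equation}
\langle\bar Q_t\varphi_x,B\bar Q_t\varphi_x\rangle\le Ct^{1-1/\alpha}\log^{k-1}(1/t).
\label{eq:layer}
\end{equation}
If $-B\le A\le B$, then
\[
\E\,\big|\tr(AP)-\tr\big(AT(T+\kappa)^{-1}\big)\big|=o(n_k),\qquad n_k=n\ell^{k-p},
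\]
and the second trace is $O(n_k)$.
\end{propo}
\begin{proof}
Writing $A=(A+B)-B$, we may assume $A=B$. The derivative of $\tr(AT(T+t)^{-1})$ in $t$ is $-t^{-2}$ times the integral over $x$ of the left side of Eq.~\ref{eq:layer}. This gives the last assertion.

Fix $\eta=v_n\ell^{-p}$. For large $n$, Proposition~\ref{p4} applies with this same $\eta$ at every sample size $m\in[n/2,2n]$. Put
\[
z(m)=\E\tr\big(A(\mathrm I-Q_m)\big)/n_k,\qquad \bar z(m)=\tr\big(AT(T+\kappa_m)^{-1}\big)/n_k .
\]
Both are nondecreasing, and
\[
n_k\big(z(m+1)-z(m)\big)=\E\int\langle c_y,Ac_y\rangle/u(y)\dd y\le\|A\|.
\]
Eq.~\ref{eq:loo} at size $m$ can be written as
\[
\bar Q_{\kappa_m}-Q_*=\Big[(m+1)\,\E\int\Big(\frac1{u(y)}-\frac1{v_m}\Big)c_y\otimes\varphi_y\dd y-J\Big]\bar Q_{\kappa_m}.
\]
We multiply by $A$, take the trace, and bound $\langle\bar Q_{\kappa_m}\varphi_y,Ac_y\rangle$ by the Cauchy--Schwarz inequality and Eq.~\ref{eq:layer}. Proposition~\ref{p4} gives $v_m\E\int u\,(1/u-1/v_m)^2\to0$. Hence there is $\epsilon_n\to0$ such that
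\begin{equation}
|z(m)-\bar z(m)|\le\epsilon_n+\epsilon_n\sqrt{n\,(z(m+1)-z(m))},\qquad n/2\le m\le2n .
\label{eq:diff}
\end{equation}

Fix $0<s<1/2$, and let $y(m)=z(m)-\bar z(\lceil n+sn\rceil)-\epsilon_n$. Suppose that $y(n)\ge s$. For $n\le m<n+sn$ and large $n$, we then have $s\le y(m)\le y(m+1)\le2y(m)$. Eq.~\ref{eq:diff} gives $y(m+1)-y(m)\ge y(m)^2/(\epsilon_n^2n)$, and so
\[
\frac1{y(m)}-\frac1{y(m+1)}\ge\frac1{2\epsilon_n^2n}.
\]
Summation yields $1/s\ge s/(2\epsilon_n^2)$, which is false for large $n$. Thus $z(n)\le\bar z(\lceil n+sn\rceil)+s+o(1)$, and in particular $z(n)$ is bounded.

It follows that some $m\in[n-sn,n)$ has $z(m+1)-z(m)\le C/(sn)$. For this $m$, Eq.~\ref{eq:diff} gives $z(n)\ge z(m)\ge\bar z(m)-o(1)$. Finally, $\bar z(m)$ lies between $\bar z(n)$ and $\bar z(n)\kappa_n/\kappa_m$, and $\kappa_n/\kappa_m\sim(m/n)^\alpha$. Letting $s\to0$, we obtain $z(n)-\bar z(n)\to0$.

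We now remove $\eta$. The operator $P-(\mathrm I-Q_n)$ is positive, with trace $\eta\tr(\mathrm K+\eta\mathrm I)^{-1}$. Each diagonal entry of $(\mathrm K+\eta\mathrm I)^{-1}$ is distributed as $1/u'(y)$ with $y$ uniform, and $u'\ge u$. So the expected trace is $O(n\eta/v)=o(n_k)$. Lastly, moving one design point changes $\tr(AP)$ by at most $\|A\|$. By the Efron--Stein inequality its variance is $O(n)=o(n_k^2)$.
\end{proof}

\section{The likelihood of the weights}

\subsection{Limit of the likelihood}

\begin{theo}\label{th1}
Let $f$ be a centered Gaussian process with covariance $K_{\theta^0}$, where $\theta^0\in(0,\infty)^{\mathcal S}$, and let
\[
\mathcal R_n(\theta)=\nu n\,R_\alpha\big(w(\theta^0)\,\|\,w(\theta)\big).
\]
For every compact $\Theta\subset(0,\infty)^{\mathcal S}$ and every $\varepsilon>0$, there is a sequence $Z_n$, bounded in probability, such that
\[
\big|L_n(K_{\theta^0})-L_n(K_\theta)-\mathcal R_n(\theta)\big|\le\varepsilon\,\mathcal R_n(\theta)+Z_n\qquad\text{for all }\theta\in\Theta .
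\]
\end{theo}
\begin{proof}
All estimates are uniform on an arbitrary compact box of $(0,\infty)^{\mathcal S}$ containing $\theta^0$. Let $n_I=n\ell^{|I|-p}$ for $I\ne\emptyset$, so that $nw_I\asymp n_I$, and let $n_\emptyset=1$. Define
\[
\Phi(\theta)=\log\det\mathrm K_\theta,\qquad \bar\Phi(\theta)=\alpha n\log\sum_{I\ne\emptyset}W_I(\theta).
\]

\emph{First derivatives.} Let $I\ne\emptyset$, and let $\Pi_I$ be the orthogonal projection of the RKHS of $K_\theta$ onto that of $K_I$. By Eq.~\ref{eq:trace}, $\theta_I\partial_I\Phi=\tr(\Pi_IP)$. By Eq.~\ref{eq:dyadic}, $\Pi_I$ satisfies Eq.~\ref{eq:layer} with $k=|I|$. Eqs~\ref{eq:count} and~\ref{eq:sum} give
\[
\tr\big(\Pi_IT(T+\kappa)^{-1}\big)\sim\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,\frac{\kappa^{-1/\alpha}}{\ell}\,W_I(\theta).
\]
These traces add up to $n+O(1)$, so each is equivalent to $nw_I(\theta)=\theta_I\partial_I\bar\Phi$. By Proposition~\ref{p5}, $\partial_I(\Phi-\bar\Phi)/n_I\to0$ in probability for each $\theta$.

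\emph{Second derivatives.} Since $0\le\mathrm K_J\le C\mathrm K_\theta$ for all $J$, the first two derivatives of $\partial_I\Phi=\tr(\mathrm K_\theta^{-1}\mathrm K_I)$ are bounded by $C\tr(\mathrm K_{\theta^0}^{-1}\mathrm K_I)=O_P(n_I)$. Those of $\partial_I\bar\Phi$ are $O(n_I)$. Pointwise convergence and a bound in $C^2$ imply convergence in $C^1$. Hence, uniformly,
\[
\partial_I\partial_J(\Phi-\bar\Phi)=o_P(\min(n_I,n_J))\qquad(I,J\ne\emptyset).
\]
The second derivatives of $\Phi$ that involve $\theta_\emptyset$ are bounded, because $\mathrm K_\emptyset$ has rank one. Moreover,
\[
-\theta_I\theta_J\,\partial_I\partial_J\bar\Phi=n\big[(1-1/\alpha)\,w_I\mathbf 1_{I=J}+w_Iw_J/\alpha\big],
\]
and this matrix lies between two positive multiples of $\mathrm{diag}(n_I)$.

\emph{The divergence.} Given the design, the Kullback--Leibler divergence between the laws of $\mathbf F$ under $\theta^0$ and $\theta$ is
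\[
\mathrm{KL}(\theta)=\tfrac12\big[\Phi(\theta)-\Phi(\theta^0)+\nabla\Phi(\theta)\cdot(\theta^0-\theta)\big].
\]
Let $\overline{\mathrm{KL}}$ be the same expression with $\bar\Phi$ in place of $\Phi$. Taylor's formula with integral remainder gives
\begin{equation}
\mathrm{KL}=(1+o_P(1))\,\overline{\mathrm{KL}}+O(1),\qquad\overline{\mathrm{KL}}(\theta)\asymp\sum_{I\ne\emptyset}n_I(\theta_I-\theta_I^0)^2 .
\label{eq:KL}
\end{equation}

\emph{The random part.} Write $\mathbf F=\mathrm K_{\theta^0}^{1/2}\xi$, with $\xi$ standard normal given the design. Put $\mathrm M_\theta=\mathrm K_{\theta^0}^{1/2}\mathrm K_\theta^{-1}\mathrm K_{\theta^0}^{1/2}$ and $\mathrm E_I=\mathrm K_{\theta^0}^{-1/2}\mathrm K_I\mathrm K_{\theta^0}^{-1/2}$. Before maximization over the scale, the log-likelihood ratio of $\theta^0$ to $\theta$ is
\[
\mathrm{KL}(\theta)+\frac12\sum_I(\theta_I^0-\theta_I)\,\zeta_I(\theta),\qquad\zeta_I(\theta)=\xi^t\mathrm M_\theta\mathrm E_I\xi-\tr(\mathrm M_\theta\mathrm E_I).
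\]
All derivatives of $\mathrm M_\theta$ are bounded in operator norm. So $\zeta_I$ and each of its derivatives have conditional second moment at most $C\tr\mathrm E_I^2\le C\tr\mathrm E_I=O_P(n_I)$. The Sobolev embedding in the variable $\theta$ gives $\sup_\theta|\zeta_I|=O_P(n_I^{1/2})$. By Eq.~\ref{eq:KL}, the ratio differs from $\overline{\mathrm{KL}}(\theta)$ by at most $\varepsilon\,\overline{\mathrm{KL}}(\theta)+O_P(1)$.

\emph{The scale.} Let $w=w(\theta)$, $w^0=w(\theta^0)$ and $\varrho=\big(\sum_IW_I(\theta^0)/\sum_IW_I(\theta)\big)^\alpha$. Then $\theta_I^0/\theta_I=\varrho\,(w_I^0/w_I)^\alpha$, and
\[
\overline{\mathrm{KL}}(s\theta)=\frac n2\Big[\frac\varrho s\sum_I(w_I^0)^\alpha w_I^{1-\alpha}-1-\log\frac\varrho s\Big].
\]
The minimum over $s>0$ is $\frac n2\log\sum_I(w_I^0)^\alpha w_I^{1-\alpha}=\mathcal R_n(\theta)$. For $\theta\in\Theta$, both this minimizer and the likelihood maximizer $\xi^t\mathrm M_\theta\xi/n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. We may therefore minimize the previous estimate over $s$. The case $\theta=\theta^0$ shows that maximizing over the scale changes the log-likelihood of $\theta^0$ by $O_P(1)$, which completes the proof.
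\end{proof}

\subsection{What the fitted weights measure}

\begin{coro}\label{c1}
Let $\hat\theta$ maximize $L_n(K_\theta)$ over a compact set $\Theta$, which need not contain $\theta^0$. For every $\varepsilon>0$,
\[
\mathcal R_n(\hat\theta)\le(1+\varepsilon)\min_\Theta\mathcal R_n+O_P(1).
\]
If $\theta^0\in\Theta$, then for $I,J\in\mathcal S$ with $I\ne\emptyset$ and $|J|=p$,
\[
\hat\theta_I/\hat\theta_J-\theta_I^0/\theta_J^0=O_P\Big(\sqrt{(\log n)^{p-|I|}/n}\Big).
\]
\end{coro}
\begin{proof}
The first claim follows by comparing $\hat\theta$ with a minimizer of $\mathcal R_n$. For the second, $R_\alpha(w\|w')\ge\sum_I(\sqrt{w_I}-\sqrt{w_I'})^2$ gives $w_I(\hat\theta)/w_I(\theta^0)=1+O_P(n_I^{-1/2})$.
\end{proof}

With free weights, a single realization of $f$ thus determines the indices of its kernel at an almost parametric rate. Product weights behave quite differently.

\begin{coro}\label{c2}
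Let $\mathcal S$ contain all subsets of $[d]$, and let $f$ have arbitrary mean variances $V_I>0$. Let $\hat\gamma$ maximize the likelihood of $K^*_{ANOVA}=\prod_i(1+\gamma_ik_0^i)$ over a compact subset of $(0,\infty)^d$ that contains the limit below. Then, in probability,
\[
\hat\gamma_i\longrightarrow\frac1{\tau_{\{i\}}}\,\frac{V_{[d]}}{V_{[d]\setminus\{i\}}}\qquad(1\le i\le d).
\]
\end{coro}
\begin{proof}
Let $\epsilon=\pi(d-1)/\ell$, $x_i=(\theta^0_{[d]\setminus\{i\}}/\theta^0_{[d]})^{1/\alpha}$ and $y_i=\gamma_i^{-1/\alpha}$. Up to $O(\epsilon^2)$, the vector $w(\theta^0)$ gives mass $\epsilon x_i$ to $[d]\setminus\{i\}$ and mass $1-\epsilon\sum_ix_i$ to $[d]$. The same holds for the model, with $y_i$ in place of $x_i$. All ratios $w_I(\theta^0)/w_I(\theta)$ are bounded, so
\[
\mathcal R_n=\frac{n\epsilon}2\sum_i\big[x_i^\alpha y_i^{1-\alpha}-\alpha x_i+(\alpha-1)y_i\big]+O(n\epsilon^2).
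\]
Each bracket is nonnegative and vanishes only at $y_i=x_i$. Corollary~\ref{c1} concludes.
\end{proof}

\paragraph{Example 2}
Take $d=3$ and three identical kernels $k_0^i$. Let $V_{\{2,3\}}=100$, and let all the other $V_I$ equal $1$, except $V_{\{1\}}$. Choose $V_{\{1\}}$ so large that $S_{\{1\}}\ge0.99$ with probability at least $0.99$. By Corollary~\ref{c2}, $\hat\gamma_1/\hat\gamma_2$ and $\hat\gamma_1/\hat\gamma_3$ tend to $1/100$. The variable that explains almost all the variance receives by far the smallest weight.

\section{Generalization to the parameters of the univariate kernels}

We now let the factors of a product kernel vary. For $\bar k$ and $k$ satisfying H\ref{H1}, with operators acting on $L^2(0,1)$, set
\begin{align*}
\mathrm{KL}_t(\bar k\|k)&=\frac12\Big[\tr\big((T_k+t)^{-1}T_{\bar k-k}\big)-\log\frac{\det(\mathrm I+T_{\bar k}/t)}{\det(\mathrm I+T_k/t)}\Big],\\
\mathcal D(\bar k\|k)&=\sin(\pi/\alpha)\int_0^\infty\mathrm{KL}_t(\bar k\|k)\,t^{1/\alpha-1}\dd t .
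\end{align*}
Here $\mathrm{KL}_t$ is the Kullback--Leibler divergence between the two univariate processes when they are observed on $[0,1]$ in white noise of intensity $t$. So $\mathcal D$ is nonnegative and vanishes only for $k=\bar k$. The next proof shows that it is finite.

\begin{theo}\label{th2}
Let $d\ge2$, and let $f$ be a centered Gaussian process with covariance proportional to $\bar K=\prod_i\bar k^i$. Let $K^z=\prod_ik_z^i$, where $z$ ranges over a compact box. Assume that all factors satisfy H\ref{H1}, and that the maps $z\mapsto k_z^i-g$ are smooth with values in $\mathcal B$. Then, in probability and uniformly in $z$,
\[
\frac{\log n}{(d-1)\,n}\big(L_n(\bar K)-L_n(K^z)\big)\longrightarrow\sum_{i=1}^d\mathcal D(\bar k^i\|k_z^i).
\]
\end{theo}
\begin{proof}
Put $a_n=(d-1)n/\ell$.

\emph{Perturbation of one factor.} Let $K=\prod_ik^i$ be any product of kernels satisfying H\ref{H1}. Let $T_i$ act as $T_{k^i}$ on factor $i$ of its RKHS and as the identity on the others. The operator $T_i^\delta$ satisfies Eq.~\ref{eq:layer} with $k=d-1$. Indeed, the left side is at most $Ct$ times the sum in Eq.~\ref{eq:dyadic} with an extra factor $2^{-\alpha\delta a_i}$, and this factor removes one logarithm. With two such factors, the same sum gives
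\begin{equation}
\tr\big(T_i^\delta T_j^\delta\,T(T+\kappa)^{-1}\big)=o(a_n)\qquad(i\ne j).
\label{eq:two}
\end{equation}

Let $G$ be obtained from $K$ by replacing $k^i$ with some $\Delta\in\mathcal B$. By Proposition~\ref{p1}(b), $G(x,y)=\langle\varphi_x,A\varphi_y\rangle$, where $A$ acts on factor $i$ only and $-CT_i^\delta\le A\le CT_i^\delta$. Summing over the eigenvalues $\lambda_j$ of the product of the other factors,
\[
\tr\big(AT(T+\kappa)^{-1}\big)=\sum_j\psi(\kappa/\lambda_j),\qquad\psi(t)=\tr\big((T_{k^i}+t)^{-1}T_\Delta\big).
\]
Proposition~\ref{p1} also gives
\begin{equation}
|\psi(t)|\le C\tr\big((T_g+t)^{-1}T_b\big)\le C\min(t^{\delta-1/\alpha},t^{-1}).
\label{eq:dom}
\end{equation}
From $\Nd(\kappa)=n$ and Eq.~\ref{eq:count} we get $N_{d-1}(\kappa)\sim\alpha\sin(\pi/\alpha)\,a_n$. Eq.~\ref{eq:sum} and Proposition~\ref{p5} now yield
\begin{equation}
\frac{\tr(\mathrm K^{-1}\mathrm G)}{a_n}\longrightarrow\sin(\pi/\alpha)\int_0^\infty\psi(t)\,t^{1/\alpha-1}\dd t\qquad\text{in mean.}
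\label{eq:one}
\end{equation}
This limit does not depend on the other factors. If two or more factors are replaced by elements of $\mathcal B$, the limit is zero by Eq.~\ref{eq:two} and Proposition~\ref{p5}.

\emph{The divergence.} Given the design, the Kullback--Leibler divergence is
\[
\mathrm{KL}(z)=\tfrac12\big[\tr\big((\mathrm K^z)^{-1}(\bar{\mathrm K}-\mathrm K^z)\big)-\log\det\bar{\mathrm K}+\log\det\mathrm K^z\big].
\]
Let $\Delta^i=\bar k^i-k_z^i$. For the trace, we expand $\bar K=\prod_i(k_z^i+\Delta^i)$ and apply Eq.~\ref{eq:one}. For the determinants, we change one factor at a time along $k_z^i+s\Delta^i$, $0\le s\le1$. The derivative of the log-determinant in $s$ is a trace as in Eq.~\ref{eq:one}, whose function $\psi(t)$ is the derivative in $s$ of $\log\det(\mathrm I+T_{k_z^i+s\Delta^i}/t)$.

Let $B=\sum_ib(x_i,y_i)\prod_{j\ne i}\bar k^j(x_j,y_j)$. All these traces are bounded by $C\tr(\bar{\mathrm K}^{-1}\mathrm B)$, whose mean is $O(a_n)$. So we may integrate over $s$, and Eq.~\ref{eq:dom} justifies exchanging the integrals in $s$ and $t$. This proves $\mathrm{KL}(z)/a_n\to\sum_i\mathcal D(\bar k^i\|k_z^i)$ for each $z$.

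The kernel $K^z-\bar K$ and its derivatives in $z$ lie between $-CB$ and $CB$. Hence, with $\mathrm M_z=\bar{\mathrm K}^{1/2}(\mathrm K^z)^{-1}\bar{\mathrm K}^{1/2}$, the matrix $\mathrm M_z-\mathrm I$ and its derivatives have bounded operator norm and trace norm $O_P(a_n)$, uniformly in $z$. In particular $\mathrm{KL}/a_n$ has a Lipschitz constant that is bounded in probability, and the convergence is uniform.

\emph{The random part.} With $\xi$ standard normal,
\[
L_n(\bar K)-L_n(K^z)=\frac n2\log\Big(1+\frac{\xi^t(\mathrm M_z-\mathrm I)\xi}{\xi^t\xi}\Big)-\frac12\log\det\mathrm M_z .
\]
As in Theorem~\ref{th1}, the Sobolev embedding shows that $\xi^t(\mathrm M_z-\mathrm I)\xi=\tr(\mathrm M_z-\mathrm I)+O_P(\sqrt n)$ uniformly. Expanding the logarithm gives $\mathrm{KL}(z)+O_P(n/\ell^2)$.
\end{proof}

We can now relate the optimal parameters of $K$ to those of $K^*_{ANOVA}$.

\begin{coro}\label{c3}
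Let $d\ge2$, let $f$ have covariance proportional to $K=\prod_ig_{\beta_i^0}$, and let $1/\gamma_i^0=\iint g_{\beta_i^0}$. Let $(\hat\gamma,\hat\beta)$ maximize the likelihood of $K^*_{ANOVA}=\prod_i(1+\gamma_ig_{\beta_i,0})$ over a compact box of $(0,\infty)^{2d}$ that has $(\gamma^0,\beta^0)$ in its interior. Then, in probability:
\begin{enumerate}
\item[(a)] $\hat\gamma_i\to\gamma_i^0$.
\item[(b)] $\hat\beta_i$ approaches the set of minimizers, on side $i$ of the box, of
\[
\beta\mapsto\mathcal D\big(g_{\beta_i^0}\,\|\,1/\gamma_i^0+g_{\beta,0}\big).
\]
This set depends neither on $d$ nor on the other variables.
\item[(c)] Every such minimizer is strictly smaller than $\beta_i^0$. All the ranges are thus overestimated.
\end{enumerate}
If $g_{\beta,0}$ is replaced by the centered kernel $g_{\beta,c}$ of Eq.~\ref{eq:kc}, then $(\hat\gamma,\hat\beta)\to(\gamma^0,\beta^0)$.
\end{coro}
\begin{proof}
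The model is proportional to $\prod_i(1/\gamma_i+g_{\beta_i,0})$, so Theorem~\ref{th2} applies by Example 1. Its limit is a sum over $i$, and we drop this index.

Split $L^2(0,1)$ into the constants and the space $L_0^2$ of zero mean functions. The true operator has diagonal blocks $a=1/\gamma^0$ and $S$, and off-diagonal block $\zeta=R_{\beta^0}-a$. We have $\zeta\ne0$, since $R_\beta'(x)=g_\beta(x,0)-g_\beta(x,1)>0$ for $x<1/2$. The model operator is block diagonal, with blocks $1/\gamma$ and $S_\beta$, where
\[
\langle h,S_\beta h\rangle=\min_{y\in\mathbb R}\langle h+y,T_{g_\beta}(h+y)\rangle,\qquad h\in L_0^2 .
\]
Up to a term free of $(\gamma,\beta)$, $2\,\mathrm{KL}_t$ equals
\[
\Big[\frac{a+t}{1/\gamma+t}+\log(1/\gamma+t)\Big]+\Big[\tr\big((S_\beta+t)^{-1}(S-S_\beta)\big)+\log\det(\mathrm I+S_\beta/t)\Big].
\]
For every $t$, the first bracket is minimal only at $1/\gamma=a$. This proves (a) and (b).

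The derivative of the second bracket in $\beta$ is
\[
\tr\big[(S_\beta+t)^{-1}(-\partial_\beta S_\beta)(S_\beta+t)^{-1}(S-S_\beta)\big].
\]
The spectral density of $g_\beta$ has a strictly negative derivative in $\beta$, so $-\partial_\beta S_\beta$ is positive and injective. For $\beta\ge\beta^0$ we have $S-S_\beta\ge S-S_{\beta^0}=\zeta\otimes\zeta/a\ne0$. The derivative is therefore strictly positive for all $t$ and all $\beta\ge\beta^0$. It obeys the bound of Eq.~\ref{eq:dom}, so we may differentiate under the integral, and (c) follows.

For the centered kernel, $S_\beta$ becomes the compression of $T_{g_\beta}$ to $L_0^2$, which equals $S$ only for $\beta=\beta^0$. Up to a constant, the second bracket is twice the divergence between the covariances $S+t$ and $S_\beta+t$. It is thus minimal only at $\beta^0$.
\end{proof}

\section{Concluding remarks}

The likelihood of an ANOVA kernel compares sensitivity indices, but only after the reweighting of Eq.~\ref{eq:w}. The number $nw_I$ is asymptotically the number of degrees of freedom that the interpolator spends on the term $f_I$, and each further order of interaction multiplies it by a factor of order $\log n$. Parameters shared between orders are consequently set by the highest orders, whatever their share of the variance.

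This has two practical consequences. The fitted weights of $K^*_{ANOVA}$ are not estimates of the importance of the inputs, which should be read from the indices of the predictor, as in~\cite{DGRC}. Also, ranges fitted for $K$ are asymptotically optimal for the centered ANOVA kernel, but not for the conditioned one.

The results are asymptotic in $\log n$ with $d$ fixed, and the factorial in Eq.~\ref{eq:w} suggests that low orders still matter at moderate sample sizes. We have assumed a Gaussian $f$ of known regularity, independent design points and weights bounded away from zero. Latin hypercube designs, vanishing weights and purely additive kernels are not covered.

\end{document}
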